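\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\inter}{int}

\title{Nonlinear policy optimization has the topology of least-squares,\\
once the controller has a few states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Extending a theorem of Boumal, Criscitiello and Rebjock, Sontag showed that the
continuous-time LQR cost is a paraboloid in suitable coordinates on the set of
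stabilizing gains. We ask what remains of this for a nonlinear plant, when one
optimizes over smooth, globally stabilizing feedback laws. With static feedback
the feasible set can be disconnected, and an entire component can be suboptimal.
We show that a few controller states remove these obstructions. Suppose that the
plant satisfies two standard rank conditions and has a smooth static stabilizer,
and that the initial state has a compactly supported distribution without atoms.
Then the infimum of the expected cost over smooth stabilizing controllers with
$d+4$ states is the open-loop optimal value, and every nonempty strict sublevel
set is $d$-connected. The number of states does not depend on the dimension $n$
of the plant, and the value function need not be smooth. Without the rank
conditions, $n$ further states suffice, and this is sharp up to an additive
constant. We also give a necessary and sufficient open-loop condition for a smooth
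dynamic stabilizer to exist.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Why go beyond linear plants?}

Policy optimization treats feedback design as the minimization of a cost over a
set of stabilizing controllers. For the linear-quadratic regulator, the shape of
this problem is known. Boumal, Criscitiello and Rebjock \cite{BCR} proved that a
smooth function with a global Polyak--\L{}ojasiewicz inequality on a contractible
complete manifold is a nonlinear sum of squares. Sontag \cite{Son26} weakened the
inequality to a semiglobal one, and deduced that the LQR cost equals its minimum
plus $\|\phi\|^2$, where $\phi$ is a diffeomorphism from the stabilizing gains onto
a Euclidean space \cite[Corollary 7.4]{Son26}. In particular, the feasible set and
all nonempty sublevel sets are contractible.

One would like such a theory for nonlinear plants. Gradient dominance forces the
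sublevel sets to retract onto the set of minimizers, so the first thing to settle
is their topology. An obstruction appears at once. Consider
\begin{equation}\label{eq:island}
  \dot x=(y-x)\bigl((x-3)^2+y^2-1\bigr),\qquad \dot y=u .
\end{equation}
A globally stabilizing feedback cannot vanish on the circle $(x-3)^2+y^2=1$,
because that would create a second equilibrium. So it has a sign there. Both signs
occur (Example~\ref{ex:island}), and the feasible set is disconnected. In a similar
example, one of the two signs excludes near-optimal performance
(Example~\ref{ex:valley}).

We prove that this obstruction, and every other obstruction of a given homotopical
degree, disappears when the controller is given enough internal states.

\subsection{Setting}

A \emph{plant} is a smooth ($C^\infty$) system
\[
  \dot x=F(x,u),\qquad x\in\R^n,\quad u\in\R^m,\qquad F(0,0)=0 .
\]
It need not be affine in $u$ or forward complete. A \emph{controller of order}
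$j\ge0$ is a smooth map $C=(k,v)\colon\R^n\times\R^j\to\R^m\times\R^j$ with
$C(0,0)=0$. Its closed loop is the vector field $X_C$ given by
\[
  \dot x=F\bigl(x,k(x,z)\bigr),\qquad \dot z=v(x,z).
\]
Throughout, \emph{stabilizing} means that the origin of $\R^{n+j}$ is globally
asymptotically stable and that $DX_C(0)$ is Hurwitz. Let $\D_j$ be the set of
stabilizing controllers of order $j$, with the compact-open $C^\infty$ topology.
Thus $\D_0$ consists of the static stabilizers.

Fix a smooth running cost $\ell(x,u)\ge0$ with $\ell(0,0)=0$, and a compactly
supported Borel probability measure $\rho$ on $\R^n$ without atoms. Let
$V_C(x,z)=\int_0^\infty\ell\,dt$ along the closed-loop trajectory from $(x,z)$. Let
$V^*(x)$ be the infimum of the same integral over all locally bounded measurable
controls whose trajectory from $x$ tends to $0$. Put
\[
  J(C)=\int V_C(x,0)\,d\rho(x),\qquad J^*=\int V^*\,d\rho,\qquad
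  \D_j^c=\{C\in\D_j: J(C)<c\}.
\]

\begin{defn}[Regular plants]
A plant is \emph{regular} if it satisfies the following two conditions.
\begin{enumerate}
\item[(R1)] The matrix $[\partial_xF\ \ \partial_uF]$ has rank $n$ at every zero of $F$.
\item[(R2)] For every $(x,u)$, the space $\R^n$ is spanned by the vectors
$\partial_u^\beta F(x,u)$, $|\beta|\ge1$, together with the values at $x$ of the Lie
brackets of length at least two of the fields $\partial_u^\beta F(\cdot,u)$,
$|\beta|\ge0$.
\end{enumerate}
\end{defn}

Condition (R1) says that no equilibrium has an uncontrollable mode at zero. For
control-affine plants, (R2) is the usual strong accessibility rank condition.

\subsection{Summary of the results}

A nonempty space is \emph{$d$-connected} if every continuous map into it from a
sphere of dimension at most $d$ is homotopic to a constant. For $d=0$ this means
path-connected.

\begin{thm}[The landscape of nonlinear policy optimization]\label{thm:main}
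Suppose that the plant has a stabilizing controller, and let $i_0$ be the least
order of one. Then $i_0\le n+1$, and the following statements hold.
\begin{enumerate}
\item[(a)] $\inf_{\D_j}J=J^*$ for every $j\ge i_0+1$.
\item[(b)] If the plant is regular and $j\ge i_0+d+4$, then $\D_j^c$ is $d$-connected
for every $c\in(J^*,\infty]$.
\item[(c)] For an arbitrary plant, the same holds when $j\ge n+2i_0+d+4$.
\item[(d)] For every plant and all $j$ and $c$, each sphere in $\D_j^c$ contracts in
$\D_{j+1}^c$.
\end{enumerate}
\end{thm}

In (d), a controller is regarded as one of higher order by adding the equation
$\dot z_{j+1}=-z_{j+1}$. By (b), a regular plant with a static stabilizer needs only
four controller states for all sublevel sets to be path-connected, whatever its
dimension. Table~\ref{tab} lists the other cases. Example~\ref{ex:sphere} shows that,
without regularity, $n+d-1$ states may not be enough even when $i_0=0$.

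\begin{table}[htbp]
\centering
\begin{tabular}{lcc}
\hline
Conclusion & if $\D_0\neq\emptyset$ & if some $\D_i\ne\emptyset$\\
\hline
$\inf J=J^*$ & $1$ & $n+2$\\
$d$-connected sublevel sets, regular plant & $d+4$ & $n+d+5$\\
$d$-connected sublevel sets, arbitrary plant & $n+d+4$ & $3n+d+6$\\
\hline
\end{tabular}
\caption{Controller orders that suffice.}\label{tab}
\end{table}

Parts (b)--(d) come from a more precise statement, Theorem~\ref{thm:cone}: a sphere
of controllers can be contracted to a prescribed controller so that the cost is
affine in the homotopy parameter, up to an arbitrarily small error. The bound on
$i_0$ comes from Theorem~\ref{thm:exist}, which characterizes the plants that have a
stabilizing controller.

Here is the idea of the contraction. Given a family of dynamic controllers and a
static feedback $b$, we choose a graph $z=\sigma(x)$ and alter each controller in a
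thin tube around it, so that the graph becomes invariant and carries the dynamics of
$b$. A trajectory may now follow the graph for a while, leave it, and come back, so
the alteration could destroy stability. We rule this out by general position. We
then move the initial states onto the graph, a small fraction at a time, and finally
magnify the tube until nothing else is visible.

\subsection{Relation to earlier work}

For linear plants, the topology of the stabilizing static gains is studied in
\cite{BMM,Son26}, and that of full-order output feedback in \cite{TZL}. Topological
obstructions to convex reformulations of control problems appear in \cite{LMI}. The
closest nonlinear result that we know is due to Kvalheim \cite{Kva}, who studies
spaces of globally asymptotically stable vector fields. In our terms this is the
fully actuated plant $\dot x=u$, and he shows that $\D_0$ is then weakly
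contractible. His main theorems concern nonhyperbolic equilibria, which we do not
treat.

Connectedness of superlevel sets is known for finite Markov decision processes
\cite{ZDR}, where there is no stability constraint. That extra parameters can remove
spurious valleys is familiar from neural networks \cite{VBB}. Smooth near-optimal
feedback for nonsmooth value functions is studied in \cite{KV}. The difficulty here
is that every controller along a deformation must be globally stabilizing.

Theorem~\ref{thm:exist} descends from the time-varying stabilizers of Sontag and
Sussmann \cite{SS} and of Coron \cite{Cor92,Cor95}. In particular, a continuous
choice of open-loop controls is the hypothesis of \cite{Cor95}. Coron and Praly
\cite{CP} showed that dynamic feedback can succeed where static feedback fails.

\section{The machinery that we import}

Besides the standard facts about transversality and the Whitney topology \cite{Hir},
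we use three theorems.

\begin{thm}[Converse Lyapunov theorem; \cite{CLS,TP}]\label{thm:lyap}
Let $G$ be an upper semicontinuous map with nonempty compact convex values on an open
set $\Omega\subset\R^D$. Let $\mathcal A\subset\Omega$ be compact and stable for
$\dot y\in G(y)$, and suppose that every maximal solution is defined on $[0,\infty)$
and tends to $\mathcal A$. Then there is a smooth proper
$W\colon\Omega\to[0,\infty)$, vanishing exactly on $\mathcal A$, such that
$\nabla W(y)\cdot g\le-W(y)$ for all $y$ and all $g\in G(y)$.
\end{thm}

We apply this to inclusions $\dot y\in G_p(y)$ with a parameter $p\in S^d$. To do so,
let $p$ range over $\R^{d+1}\setminus\{0\}$, with $\dot p=(1-|p|)p$ and
$\dot y\in G_{p/|p|}(y)$, and take $\mathcal A=S^d\times\{0\}$. Restricting to
$|p|=1$ gives a Lyapunov function $W(p,y)$ for the whole family.

A subset $\mathcal R$ of the jet space $J^1(M,Y)$ is \emph{ample} if it has the
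following property. Fix a point of $M$, a value in $Y$, and the restriction of the
differential to a hyperplane. Then each component of the part of $\mathcal R$ in the
resulting affine space has that whole space as its convex hull.

\begin{thm}[Convex integration; {\cite[\S2.4]{Gro}, \cite[Ch.~18]{EM}}]\label{thm:gromov}
Let $M$ be a manifold, $Y\subset\R^q$ an open set, and $\mathcal R\subset J^1(M,Y)$
open and ample. If $\mathcal R\to M$ has a continuous section, then some smooth map
$M\to Y$ has all its $1$-jets in $\mathcal R$.
\end{thm}

\begin{thm}[Generic feedback is nonsingular; \cite{Cor94}]\label{thm:coron}
Let a plant satisfy {\rm(R2)}, and let $(k_p)_{p\in S^d}$ be a jointly smooth family of
static feedbacks without equilibria in an open set $\Omega$. On $S^d\times\Omega$, the
family can be approximated in the Whitney $C^\infty$ topology by families for which the
linearization of the plant along every closed-loop trajectory is controllable on every
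time interval.
\end{thm}

Coron's statement is that, for a generic feedback without equilibria, these
linearizations have the same strong accessibility space as the plant. We apply it on
$S^d\times\Omega$ with $\dot p=0$, and use the Silverman--Meadows rank test. The
open-loop antecedent is \cite{Son92}.

\section{Preliminaries}

\subsection{Operations on controllers}

\emph{Padding} is the addition of the equation $\dot z_{j+1}=-z_{j+1}$. It preserves
stability and cost, and we suppress it from the notation.

\emph{Absorbing.} A controller of order $i+q$ is the same thing as a controller of order
$q$ for the extended plant $\dot x=F(x,u)$, $\dot\xi=\nu$, which has state
$(x,\xi)\in\R^{n+i}$ and input $(u,\nu)$. With the cost $\ell(x,u)$ and the measure
$\rho\otimes\delta_0$, neither $J$ nor $J^*$ changes. The extension of a regular plant is
regular.

\emph{Shifting.} For smooth $\zeta\colon\R^n\to\R^j$ with $\zeta(0)=0$, let $C^\zeta$ be the
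controller $C$ written in the coordinate $z-\zeta(x)$:
\[
  k^\zeta(x,z)=k(x,z+\zeta(x)),\qquad
  v^\zeta(x,z)=v(x,z+\zeta(x))-D\zeta(x)F\bigl(x,k^\zeta(x,z)\bigr).
\]
The two closed loops are smoothly conjugate. So if $C\in\D_j$, then $C^\zeta\in\D_j$ and
\begin{equation}\label{eq:shift}
  J(C^\zeta)=\int V_C\bigl(x,\zeta(x)\bigr)\,d\rho(x).
\end{equation}

The function $(C,y)\mapsto V_C(y)$ is finite and continuous on $\D_j\times\R^{n+j}$.
Indeed, a quadratic Lyapunov function for $DX_C(0)$ works on a fixed small ellipsoid for
all nearby controllers, so there the cost is $O(|y|)$ uniformly. The preceding finite time
interval is covered by continuous dependence. In particular, $J$ is continuous.

A \emph{family} will mean a continuous map $p\mapsto C_p$ from $S^d$ to $\D_j$.

\begin{defn}[Cones]
An \emph{$\eps$-cone} from a family $(C_p)$ to a controller $C_*$ is a continuous map
$H\colon S^d\times[0,1]\to\D_j$ with $H(p,0)=C_p$, $H(p,1)=C_*$ and
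\[
  \bigl|J(H(p,t))-(1-t)J(C_p)-tJ(C_*)\bigr|\le\eps\qquad\text{for all }p,t .
\]
A homotopy $H$ in $\D_j$ is \emph{$\eps$-flat} if $|J(H(p,t))-J(H(p,0))|\le\eps$ throughout.
\end{defn}

If we attach finitely many flat homotopies to the ends of a cone and run through them
quickly, we obtain a cone whose error is a fixed multiple of $\eps$. We do not keep track
of such multiples.

\subsection{Agreement near the origin}

The next lemma uses the contractibility of the set of stabilizing linear gains. A path of
linear gains is used to change a nonlinear feedback near the origin in \cite{BSA} as well.

\begin{lem}\label{lem:local}
Let $(C_p)$ be a family in $\D_j$ and let $C_*\in\D_j$. For each $\eps>0$ there is an
$\eps$-flat homotopy from $(C_p)$ to a family that equals $C_*$ on a neighborhood of the
origin independent of $p$.
\end{lem}

\begin{proof}
By absorbing, assume $j=0$, and write $k_p$ and $k_*$ for the feedbacks. Let $(A,B)$ be the
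linearization of the plant and let $K_p=Dk_p(0)$. Let $Y_p\succ0$ solve
$(A+BK_p)Y_p+Y_p(A+BK_p)^\top=-I$, and define $K_*$ and $Y_*$ likewise. For $\tau\in[0,1]$ set
\[
  Y_{p,\tau}=(1-\tau)Y_p+\tau Y_*,\qquad
  K_{p,\tau}=\bigl((1-\tau)K_pY_p+\tau K_*Y_*\bigr)Y_{p,\tau}^{-1}.
\]
These matrices satisfy the same Lyapunov equation. The feedback
\[
  k_{p,\tau}(x)=(1-\tau)k_p(x)+\tau k_*(x)+\bigl(K_{p,\tau}-(1-\tau)K_p-\tau K_*\bigr)x
\]
joins $k_p$ to $k_*$, and it equals $K_{p,\tau}x+O(|x|^2)$ uniformly.

For any $r,\delta>0$ there is a smooth $\lambda\colon\R^n\to[0,1]$, supported in $|x|<r$ and
equal to $1$ near $0$, with $|x||\nabla\lambda|\le\delta$: take a slowly varying function of
$\log|x|$. Our homotopy is $x\mapsto k_{p,t\lambda(x)}(x)$, $t\in[0,1]$. Along its closed loop,
the function $Q(x)=x^\top Y_{p,t\lambda(x)}^{-1}x$ satisfies
\[
  \dot Q=-\bigl|Y_{p,t\lambda(x)}^{-1}x\bigr|^2+O\bigl((\delta+|x|)|x|^2\bigr),
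\]
with constants independent of $p$, $t$ and $r$. Fix $\delta$ small. For small $r$, trajectories
starting in $|x|\le r$ then converge exponentially and have cost $O(r)$. Every other trajectory
follows $k_p$ until it reaches that ball. So the homotopy stays in $\D_0$ and changes $J$ by
$O(r)$.
\end{proof}

From here through Section~\ref{sec:sheets}, the plant has dimension $N$, a static stabilizer $b$
is fixed, and the families lie in $\D_q$. Write $X_p$ for the closed loop of $C_p=(k_p,v_p)$,
$\Phi_p^t$ for its flow, and $\Phi_b^t$ for the flow of $F(x,b(x))$. Let $E$ be a closed
ellipsoid centered at $0$ on which the defining quadratic form is a strict Lyapunov function for
$b$. Put
\[
  T=E\times\{|z|\le r\}.
\]
A family is \emph{prepared} if $C_p(x,z)=(b(x),-z)$ on $T$ for all $p$. Then $X_p$ points
strictly into $T$ along $\partial T$. By Lemma~\ref{lem:local}, we can make any family prepared
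if we choose $E$ and $r$ small enough, and we can even have the equality on a neighborhood of
$T$.

\begin{lem}\label{lem:room}
Given a prepared family and $\eps>0$, there is a positive continuous function $\delta$ on
$S^d\times\R^{N+q}$ with the following property. If the controller $C'$ equals $C_p$ on $T$ and
$|C'-C_p|<\delta(p,\cdot)$, then $C'\in\D_q$ and $|J(C')-J(C_p)|\le\eps$.
\end{lem}

\begin{proof}
Take $W(p,y)$ from Theorem~\ref{thm:lyap}. Choose $\delta$ so that $W(p,\cdot)$ still decreases
strictly along $X_{C'}$ outside $\inter T$. Then $C'\in\D_q$. The trajectories of the $X_p$ from
$\supp\rho\times\{0\}$ enter $\inter T$ within a bounded time, and in $T$ the remaining cost is
$V_b(x)$. Shrinking $\delta$ and using continuous dependence gives the bound on $J$.
\end{proof}

These conditions on $C'$ are convex, so any such perturbation of a family is reached by a flat
homotopy. In particular, by smooth approximation, the prepared family given by
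Lemma~\ref{lem:local} may be taken jointly smooth in $(p,x,z)$.

\subsection{Mixing}

The following is a form of the purification principle of Dvoretzky, Wald and Wolfowitz
\cite{DWW}.

\begin{lem}\label{lem:mix}
Let $g(p,x,\lambda)$ be continuous on $S^d\times\supp\rho\times[0,1]$. For each $\eps>0$ there
is a continuous path $t\mapsto\lambda_t$ in $C^\infty(\R^N,[0,1])$, from $\lambda_0\equiv0$ to
$\lambda_1\equiv1$, such that for all $p$ and $t$,
\[
  \Bigl|\int\bigl[g(p,x,\lambda_t(x))-(1-t)g(p,x,0)-t\,g(p,x,1)\bigr]d\rho(x)\Bigr|\le\eps .
\]
\end{lem}

\begin{proof}
Cut $\supp\rho$ into finitely many Borel cells on each of which $g(p,\cdot,\lambda)$ oscillates
by at most $\eps/4$, for all $p$ and $\lambda$. Since $\rho$ has no atoms, each cell splits into
$M$ pieces of equal measure. Let $A_l$ be the union of the first $l$ pieces of all the cells.
For $t=l/M$, the indicator of $A_l$ satisfies the estimate with error $\eps/2$. Interpolating
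linearly between consecutive indicators adds at most $4\sup|g|/M$. Take $M$ large, and replace
the indicators by close approximations in $L^1(\rho)$ that are smooth and $[0,1]$-valued, using
the constants $0$ and $1$ at the two ends.
\end{proof}

\subsection{Sheets}

Fix a prepared family. Let $\sigma\colon S^d\times\R^N\to\R^q$ be smooth, with $\sigma_p(x)=0$
for $x$ near $0$ and $|\sigma_p|<r$ on $E$. Put
\[
  \hat\sigma_p(x)=(x,\sigma_p(x)),\qquad
  \Gamma_p=\hat\sigma_p(\R^N\setminus\inter E),\qquad
  w_p(x,z)=v_p(x,z)-D\sigma_p(x)F\bigl(x,k_p(x,z)\bigr).
\]
Thus $\Gamma_p$ is the part of the graph outside $\inter T$, and $w_p$ is the derivative of
$z-\sigma_p(x)$ along $X_p$. For $a,a'\in\R^N\setminus E$, write $a\to_p a'$ if
\begin{equation}\label{eq:link}
  \Phi_p^t\bigl(\hat\sigma_p(\Phi_b^s(a))\bigr)=\hat\sigma_p(a')\qquad\text{for some }s,t>0 .
\end{equation}
In words, one follows $b$ along the graph, leaves along $X_p$, and lands on the graph again.

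\begin{defn}
The map $\sigma$ is a \emph{sheet} for the family if it has the following properties.
\begin{enumerate}
\item[(S1)] $w_p\ne0$ on $\Gamma_p$, for every $p$.
\item[(S2)] There is no infinite chain $a_0\to_p a_1\to_p a_2\to_p\cdots$, for any $p$.
\item[(S3)] The set $\mathcal H=\{x\in\supp\rho:\Phi_p^t(x,0)\in\Gamma_p\text{ for some }p
\text{ and }t\ge0\}$ is $\rho$-null.
\end{enumerate}
\end{defn}

\begin{prop}[A sheet gives a cone]\label{prop:sheet}
A prepared family that has a sheet admits an $\eps$-cone to $(b(x),-z)$ for every $\eps>0$.
\end{prop}

\begin{proof}
\emph{A differential inclusion.} Let $\Theta$ be the set of $\theta\in[0,1]^2$ with $\theta_2=0$
or $\theta_1=1$. For $\theta\in\Theta$ define
\[
  k_p^\theta=(1-\theta_1)k_p+\theta_1b,\qquad
  v_p^\theta=D\sigma_p\,F(x,k_p^\theta)+(1-\theta_2)w_p-\theta_2\,(z-\sigma_p),
\]
and let $X_p^\theta$ be the closed loop. Then $X_p^{(0,0)}=X_p$, and along $X_p^\theta$ we have
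\begin{equation}\label{eq:normal}
  \tfrac{d}{dt}(z-\sigma_p)=(1-\theta_2)w_p-\theta_2(z-\sigma_p).
\end{equation}
In $T$, all these fields have $\dot x=F(x,b(x))$. Where in addition $x$ is near $0$, they all
equal $X_p$. Let $G_p(y)$ be the convex hull of $\{X_p^\theta(y):\theta\in\Theta\}$ when $y$ is on
the graph of $\sigma_p$, and let $G_p(y)=\{X_p(y)\}$ otherwise. This map is upper semicontinuous
in $(p,y)$, with compact convex values.

\emph{The inclusion is globally asymptotically stable.} Near the origin it is the closed loop of
$(b,-z)$, which gives stability. On $\partial T$ all velocities point strictly inward, since the
graph misses the face $|z|=r$. So $T$ is forward invariant, and in $T$ first $x$ and then $z$
tends to $0$.

Suppose that a maximal solution never enters $T$. At almost every time at which it lies on the
graph, the derivative of $z-\sigma_p$ vanishes. By \eqref{eq:normal} and (S1), the only such
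velocity is $X_p^{(1,1)}$, which is the lift of $b$ to the graph. Off the graph the solution
follows $X_p$. By (S1) again, on a compact time interval its excursions from the graph have
durations bounded below. Hence the solution is a locally finite concatenation of arcs of $X_p$ and
lifted arcs of $b$. The starting points of the maximal lifted arcs form a chain, so by (S2) there
are finitely many of them. The last arc is therefore a whole forward trajectory of $X_p$ or of
the lift of $b$. Both enter $T$, which is a contradiction.

\emph{Making the graph invariant.} Theorem~\ref{thm:lyap} gives a Lyapunov function $W(p,y)$ for
the inclusion. Since $\Theta$ is compact, the graph has an open neighborhood $O$ in
$S^d\times\R^{N+q}$ on which every $X_p^\theta$ strictly decreases $W$, except at $y=0$. (Near
$y=0$, use that these fields equal $X_p$.) Shrink $O$ so that the same holds on its closure and so
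that it misses the face $|z|=r$ of $T$. Choose smooth $[0,1]$-valued functions $\chi_1,\chi_2$ with
\[
  \supp\chi_1\subset O,\qquad \supp\chi_2\subset\{\chi_1=1\},\qquad
  \chi_2=1\ \text{ near the graph}.
\]
Substitute $\theta=(t\chi_1,0)$, and afterwards $\theta=(\chi_1,t\chi_2)$, with $t$ running from
$0$ to $1$ each time. These values lie in $\Theta$. So $W$ remains a strict Lyapunov function, and
the homotopy stays in $\D_q$. Call the final family $C_p'$. Near the graph it has $u=b(x)$ and
$\frac d{dt}(z-\sigma_p)=-(z-\sigma_p)$.

We can make this homotopy $\eps$-flat. Trajectories from $\supp\rho\times\{0\}$ stay in a fixed
compact sublevel set of $W$. There, outside $\inter T$, the function $W$ decreases at a rate
bounded below independently of the cutoffs. So their costs are bounded by a constant $M$ that is
independent of the cutoffs. By (S3), there is a compact $K\subset\supp\rho\setminus\mathcal H$
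with $\rho(K)\ge1-\eps/M$. The set of points $(p,\Phi_p^t(x,0))$ with $x\in K$, $t\ge0$ and
$\Phi_p^t(x,0)\notin\inter T$ is compact and misses the graph. Choose $\supp\chi_1$ disjoint from
it. For $x\in K$ the trajectory is then unchanged until it enters $T$. Afterwards it stays in $T$,
where $u=b(x)$. So its cost is unchanged, and $J$ moves by at most $\eps$.

\emph{Moving the initial states.} Apply Lemma~\ref{lem:mix} to
$g(p,x,\lambda)=V_{C'_p}(x,\lambda\sigma_p(x))$. The graph is now invariant, so
$g(p,x,1)=V_b(x)$. By \eqref{eq:shift}, the shift of $C_p'$ by $\lambda_t\sigma_p$ has cost within
$\eps$ of $(1-t)J(C_p')+tJ(b)$. At $t=1$ we reach a family $(k''_p,v''_p)$ that equals $(b(x),-z)$
on a neighborhood of $S^d\times\R^N\times\{0\}$.

\emph{Magnifying.} For $0<\tau\le1$, the controller
$\bigl(k''_p(x,\tau z),\,\tau^{-1}v''_p(x,\tau z)\bigr)$ is stabilizing, by conjugacy, and it has
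cost $J(b)$. On any compact set it equals $(b(x),-z)$ once $\tau$ is small. So this last homotopy
extends continuously to $\tau=0$.
\end{proof}

\section{The main theorems}

\subsection{Finding a sheet}\label{sec:sheets}

\begin{prop}[Arbitrary plants]\label{prop:affine}
If $q\ge N+d+2$, then every jointly smooth prepared family has a sheet.
\end{prop}

\begin{proof}
Consider the affine graphs $z=c+Sx$. Their parameters $(c,S)$ form a space of dimension $q+qN$.
We discard three sets of parameters. Each is the image of a manifold of smaller dimension under a
smooth map, obtained by solving for $c$, and so has measure zero.

\emph{Graphs tangent to some $X_p$ at a point with $x\neq0$.} At such a point $v_p=SF(x,k_p)$.
Moreover $F(x,k_p)\neq0$, because $X_p\ne0$. The tuples $(p,x,z,S)$ with these properties form a
manifold of dimension $d+N+qN$.

\emph{Graphs met twice by a nonconstant trajectory.} Here $\Phi_p^t(x,z)=(x',z')$ with $t>0$ and
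$z'-z=S(x'-x)$. There are no periodic orbits, so $x'\ne x$. The tuples $(p,x,z,t,S)$ form a
manifold of dimension $d+N+1+qN$.

\emph{Graphs met by a trajectory that starts on $z=0$.} These are parametrized by $(p,x,t,S)$,
again of dimension $d+N+1+qN$.

Take a small $(c,S)$ outside these sets, and cut $c+Sx$ off to zero inside $\inter E$. The three
exclusions give (S1), (S2) and (S3). For (S2), note that an arc of $X_p$ that ends outside $T$ also
starts outside $T$, so that \eqref{eq:link} has no solutions.
\end{proof}

When $q$ is small compared with $N$, neither tangencies nor returns are avoided by general position
alone. We remove the tangencies by convex integration. We allow the returns, but prevent them from
forming long chains.

\begin{prop}[Regular plants]\label{prop:regular}
Let the plant be regular and let $q\ge d+3$. Every jointly smooth prepared family has a perturbation,
within the tolerance of Lemma~\ref{lem:room}, that has a sheet.
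\end{prop}

\begin{proof}
\emph{Removing tangencies.} By (R1), $F^{-1}(0)$ is a submanifold of codimension $N$. The map
$(p,x)\mapsto(x,k_p(x,0))$ is transverse to it over $E$, because there $F(x,b(x))$ has a single,
nondegenerate zero. After a small perturbation of $k$ that vanishes for $x\in E$, it is transverse
everywhere. Put $M=S^d\times(\R^N\setminus\{0\})$, and on $M$ write $f=F(x,k_p(x,0))$ and
$v=v_p(x,0)$. Then $Z=\{f=0\}$ is a closed $d$-dimensional submanifold of $M$. On $Z$ we have
$v\neq0$, since the origin is the only equilibrium.

As $d<q-1$, there is a unit vector $e$ such that $v\notin(-\infty,0]\,e$ on $Z$, and hence on a
neighborhood of $Z$. Let $\chi$ be a cutoff supported in that neighborhood and equal to $1$ near $Z$.
Then $\hat w=\chi v+(1-\chi)e$ vanishes nowhere. The matrix $S=(v-\hat w)f^\top/|f|^2$, set to zero
near $Z$, is smooth on $M$ and satisfies $v-Sf=\hat w$.

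Let $Y=\{|z|<r\}$. Let $\mathcal R\subset J^1(M,Y)$ consist of the jets at $(p,x)$ whose value $z$ and
$x$-derivative $S$ satisfy
\[
  v_p(x,z)\ \ne\ S\,F\bigl(x,k_p(x,z)\bigr).
\]
This set is open, and we have just found a section of it with $z=0$. If the differential is fixed on
a hyperplane, the remaining freedom is a copy of $\R^q$. When the hyperplane contains the vector
$(0,F(x,k_p))$, the set $\mathcal R$ contains all of this copy or none of it. Otherwise it contains
the complement of one point. Since $q\ge2$, $\mathcal R$ is ample. Theorem~\ref{thm:gromov} gives a
smooth solution. Cutting it off inside $\inter E$ yields a map $\sigma$ with (S1).

\emph{A Baire space.} Consider the smooth pairs $(C',\sigma')$ with $C'_p=C_p$ on $T$ and
$\sigma_p'=\sigma_p$ on $\frac12E$. In the Whitney topology they form a Baire space
\cite[Ch.~2, \S4]{Hir}. Let $\mathcal U$ be the nonempty open subset on which $C'$ is within the given
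tolerance, $|\sigma'|<r$ on $E$, and (S1) holds. We show that (S3) and (S2) hold on residual subsets of
$\mathcal U$. From now on we drop the primes.

\emph{Property {\rm(S3)}.} Trajectories from $\supp\rho\times\{0\}$ enter $\inter T$ within a time that is
locally bounded on $\mathcal U$. So $\mathcal H$ is compact and depends upper semicontinuously on the pair.
Hence the condition $\rho(\mathcal H)<1/l$ is open for each $l$.

For density, replace $\sigma$ by $\sigma+\chi(x)c$ with $c\in\R^q$ small. Here $\chi$ has compact support,
vanishes on $\frac12E$, and equals $1$ at every $x\notin\inter E$ visited by those trajectories. For a fixed
initial state, the values of $c$ that put it in $\mathcal H$ lie in the image of
$(p,t)\mapsto z(t)-\sigma_p(x(t))$. This image is null because $d+1<q$. By Fubini's theorem,
$\rho(\mathcal H)=0$ for almost every $c$.

\emph{Property {\rm(S2)}.} An infinite chain contains a chain $a_0\to_p\dots\to_p a_L$ with
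$a_1,\dots,a_L$ distinct, in which either $a_0=a_L$ and $L\ge1$, or $L=N+d+1$. Such a chain is a zero of the
map with components
\[
  \mathcal G_l=\Phi_p^{t_l}\bigl(\hat\sigma_p(\Phi_b^{s_l}(a_{l-1}))\bigr)-\hat\sigma_p(a_l)\ \in\R^{N+q},
  \qquad l=1,\dots,L .
\]
The unknowns $p,a_l,s_l,t_l$ range over a manifold $\mathcal P$. Its dimension is $d+L(N+2)$ in the first case
and $d+N+L(N+2)$ in the second. Since $q\ge d+3$, in both cases
\begin{equation}\label{eq:count}
  \dim\mathcal P<L(N+q).
\end{equation}
There are countably many such manifolds, each a countable union of compact sets $Q$. Having no zero in $Q$ is an
open condition on the pair, so it remains to show that it is dense.

The landing points $(p,\hat\sigma_p(a_l))$ that come from $Q$ form a compact set outside $S^d\times T$. Apply
Theorem~\ref{thm:coron} to the plant extended by all $q$ controller states, on the complement of $T$, and use a
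cutoff. After this small perturbation of $C$, the linearizations along all closed-loop arcs near that compact set
are controllable.

Fix a zero of $\mathcal G$ in $Q$. Let $\gamma_l$ be its $l$th arc of $X_p$, which ends at
$y_l=\hat\sigma_p(a_l)$. Choose a neighborhood $O_l$ of $y_l$ that misses $T$ and misses every $\gamma_{l'}$ not
containing $y_l$. The arc $\gamma_l$ is embedded. Therefore any smooth control variation with compact support in
the interior of a short final piece of $\gamma_l$ is induced by a variation of $C$ supported in $O_l$. By
controllability, such variations move $\mathcal G_l$ in every direction, to first order. They affect another
$\mathcal G_{l'}$ only if $y_l\in\gamma_{l'}$. In that case $y_{l'}$ lies strictly later than $y_l$ on the same
trajectory, since the landing points are distinct. ``Strictly later'' is a strict partial order, as there are no
periodic orbits. So the derivative of $\mathcal G$ with respect to $C$ is block triangular with surjective diagonal
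blocks, and is surjective.

By compactness, there is a finite-dimensional space $\Lambda$ of compactly supported variations on which this
derivative is surjective at every zero in $Q$. This persists for small $\lambda\in\Lambda$. The zeros in
$\Lambda\times Q$ with $\lambda$ small thus lie on a manifold of dimension
$\dim\Lambda+\dim\mathcal P-L(N+q)$. By \eqref{eq:count}, its projection to $\Lambda$ is null. So almost every
small $\lambda$ leaves no zero in $Q$.
\end{proof}

\subsection{Hidden convexity}

We return to the original plant, of dimension $n$.

\begin{thm}[Cones with affine cost]\label{thm:cone}
Let $C_*\in\D_i$ and let $(C_p)_{p\in S^d}$ be a family in $\D_j$. Assume one of the following:
\begin{enumerate}
\item[(i)] the plant is regular and $j\ge i+d+3$;
\item[(ii)] $j\ge n+2i+d+2$;
\item[(iii)] $j=i+1$, and the family is obtained by padding a family in $\D_i$.
\end{enumerate}
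Then for every $\eps>0$ there is an $\eps$-cone in $\D_j$ from $(C_p)$ to $C_*$.
\end{thm}

\begin{proof}
Absorb the first $i$ controller states. Then $C_*$ becomes a static feedback $b$, and $N=n+i$, $q=j-i$. In cases
(i) and (ii), Lemmas~\ref{lem:local} and~\ref{lem:room} give a flat homotopy to a jointly smooth prepared family.
Proposition~\ref{prop:regular} or~\ref{prop:affine} supplies a sheet, after one more flat homotopy in case (i).

In case (iii), apply Lemma~\ref{lem:local} before padding, so that the prepared family is $(k_p(x),-z)$ with
$z\in\R$. Take $0\le\sigma\le r/2$, equal to $0$ near the origin and to $r/2$ outside $\frac12E$. Then $w_p=-r/2$ on
$\Gamma_p$. Moreover, $z(t)=e^{-t}z(0)$ takes the value $r/2$ at most once, and never does so if $z(0)=0$. So
$\sigma$ is a sheet.

In each case Proposition~\ref{prop:sheet} completes the proof.
\end{proof}

\subsection{One more state closes the optimality gap}

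\begin{thm}\label{thm:gap}
If $\D_i\ne\emptyset$, then $\inf_{\D_{i+1}}J=J^*$.
\end{thm}

\begin{proof}
Clearly $V_C(x,0)\ge V^*(x)$ for every stabilizing $C$. By absorbing, assume $i=0$, and fix $b\in\D_0$.

A \emph{plan} is a smooth compactly supported map $\nu\colon(0,\infty)\to\R^m$. Let $V^\nu(x)$ be the cost of
$u=b(x)+\nu(t)$ from $x$, provided that the solution exists and avoids $0$ up to the end of $\supp\nu$. Otherwise put
$V^\nu(x)=\infty$. Each $V^\nu$ is upper semicontinuous.

For $x\ne0$ we have $V^*(x)=\inf_\nu V^\nu(x)$. To see this, follow a near-optimal control $u$ until the state first
reaches a small sphere, near which $V_b$ is small. On that time interval, approximate $u(t)-b(x(t))$ boundedly in
$L^1$ by a plan. By Lindel\"of's theorem, countably many plans give the same infimum. In particular, $V^*$ is
measurable.

By dominated convergence and the inner regularity of $\rho$, there are plans $\nu_1,\dots,\nu_L$ and disjoint compact
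sets $K_l\subset\{V^{\nu_l}<\infty\}\setminus\{0\}$ such that using $\nu_l$ on $K_l$, and $b$ alone elsewhere, has
expected cost less than $J^*+\eps$. Let $\eta$ be smooth, with compact support in $\R^n\setminus\{0\}$, and equal to
$1$ along the planned trajectories from each $K_l$ up to the end of $\supp\nu_l$. Choose a time $\tau$ by which all the
plans have ended and all these trajectories have entered a $b$-invariant neighborhood of $0$ disjoint from
$\supp\eta$. Define a controller $C$ of order one by
\[
  \dot z=-z,\qquad u=b(x)+\eta(x)\sum_{l=1}^L\nu_l(-\log z-l\tau),
\]
where each $\nu_l$ is extended by zero, and the sum is zero for $z\le0$. The correction to $b$ acts only in a compact
set and, along each trajectory, only for a finite time. Hence $C\in\D_1$.

Started at $x\in K_l$ and $z=e^{-l\tau}$, this controller carries out the plan $\nu_l$. Started at $z=0$, it applies
$b$. So there is a bounded Borel function $\zeta$ with $\int V_C(x,\zeta(x))\,d\rho<J^*+\eps$. Approximate $\zeta$,
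boundedly and $\rho$-almost everywhere, by smooth functions that vanish at $0$, and use \eqref{eq:shift}.
\end{proof}

\subsection{When is there a stabilizing controller?}

\begin{defn}
The plant is \emph{continuously steerable} if for every $\eps>0$ there are continuous maps
$\tau\colon\R^n\to(0,\infty)$ and $\omega\colon\R^n\times[0,\infty)\to\R^m$, with $\omega(0,\cdot)=0$, such that for
every $\xi$ the solution of $\dot x=F(x,\omega(\xi,t))$, $x(0)=\xi$, exists on $[0,\tau(\xi)]$ and satisfies
$|x(\tau(\xi))|<\eps$.
\end{defn}

\begin{thm}\label{thm:exist}
A plant has a stabilizing controller of some order if and only if it is continuously steerable and its linearization at
the origin is stabilizable. In that case $\D_{n+1}\ne\emptyset$.
\end{thm}

\begin{proof}
Suppose $C\in\D_j$. An uncontrollable eigenvalue of the linearization is an eigenvalue of $DX_C(0)$, so the
linearization is stabilizable. Let $\omega(\xi,\cdot)$ be the control that $C$ generates from $(\xi,0)$. Convergence is
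uniform on compact sets, so a continuous $\tau$ exists.

For the converse we build a controller with a memory $\xi\in\R^n$ and a clock $s\in\R$. It alternately records the state
and plays the corresponding open-loop control.

\emph{The open-loop controls.} After a linear feedback and a linear change of coordinates, we may assume that
$\partial_xF(0,0)$ is Hurwitz and that $|x|$ decays exponentially along $F(x,0)$ in a ball $|x|\le r_0$. The bounded plant
$\tilde F=F/\sqrt{1+|F|^2}$ has the same trajectories up to a change of time, so it is also continuously steerable. Take
$\tau$ and $\omega$ for $\tilde F$, with $\eps=r_0$.

End points depend continuously on the duration, and on uniformly bounded controls in $L^1$, locally uniformly in $\xi$. We
may therefore assume that $\tau$ and $\omega$ are smooth, and that $\omega$ vanishes near $\{t=0\}$ and near
$\{t\ge\tau(\xi)\}$. Because $\omega(0,\cdot)=0$, we may also assume that $\omega=0$ for $|\xi|\le3r$, for some
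$r\in(0,r_0/3)$. Adding a constant to $\tau$, we arrange that $\tau>1$ and that all end points have norm less than $r$.
Finally, choose a continuous $\delta\colon\R^n\to(0,r]$ such that, whenever $|\xi-x|\le\delta(x)$, the control
$\omega(\xi,\cdot)$ steers $x$ into the open ball of radius $r$ at time $\tau(\xi)$.

\emph{The periodic controller.} Let $g\ge0$ be smooth, with compact support in $(0,1)$ and integral one. Let $\varphi^t$ be
the flow of $\tilde F(\cdot,0)$. Define $a$, $u$ and $\gamma$, with period $2$ in $s$, by
\[
\begin{array}{llll}
 s\in[-1,0]: & a=1, & u=0, & \gamma=g(s+1)M(\tilde x)\bigl(1+|\xi-\tilde x|^2\bigr),\\[2pt]
 s\in[0,1]: & a=1+(\tau(\xi)-1)g(s), & u=\omega\bigl(\xi,\int_0^sa\bigr), & \gamma=0 .
\end{array}
\]
Here $\tilde x=\varphi^{-s}(x)$ for $s\in[-1,0]$, extended periodically, and $M$ is a smooth positive function to be chosen.
Set
\[
  \dot s=c:=\sqrt{1+|F(x,u)|^2}\,\big/\,a,\qquad \dot\xi=-c\,\gamma\,(\xi-\tilde x).
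\]
These equations are smooth, and $dx/ds=a\tilde F(x,u)$.

In a recording phase, $s\in[-1,0]$, the point $\tilde x$ is constant and equals the value of $x$ at the end of the phase. The
quantity $e=|\xi-\tilde x|^2/(1+|\xi-\tilde x|^2)$ satisfies $de/ds=-2g(s+1)M(\tilde x)e$. After a full phase,
$e\le\exp(-2M(\tilde x))$, whatever the initial memory was. Choose $M$ so that this implies
$|\xi-\tilde x|\le\delta(\tilde x)$. In a playing phase, $\xi$ is constant. Solutions are bounded during each phase. After the
first full recording phase, the next playing phase ends with $|x|<r$. The recording phase after that ends with $|x|<r$ and
$|\xi|<2r$. So every trajectory enters $U=\{|x|<3r,\ |\xi|<3r\}$ in finite time.

\emph{Stopping the clock.} Let $\eta(x,\xi)\in[0,1]$ be smooth, positive exactly on $U$, and equal to $1$ near the origin.
Keep $u$, and replace the controller equations by
\[
  \dot s=(1-\eta)c-\eta s,\qquad \dot\xi=-(1-\eta)c\,\gamma\,(\xi-\tilde x)-\eta\,\xi .
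\]
Nothing changes outside $U$, so every trajectory still enters $U$. In $U$ we have $u=0$, and $|\tilde x|\le|x|$ wherever
$\gamma\neq0$. Hence $\max(|x|,|\xi|)$ does not increase, and $\eta$ stays bounded below. Moreover $x\to0$ and $c\gamma$ is
bounded, so $\xi\to0$. Eventually $\eta=1$, and then $s\to0$. Near the origin the closed loop is $(F(x,0),-\xi,-s)$, whose
Jacobian is Hurwitz.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Theorem~\ref{thm:exist} gives $i_0\le n+1$, and Theorem~\ref{thm:gap} gives (a). For (b) and (c), use (a) to choose
$C_*\in\D^c_{i_0+1}$. Given a sphere of dimension at most $d$ in $\D_j^c$, apply Theorem~\ref{thm:cone}(i) or (ii) with
$i=i_0+1$. The maximum of $J$ on the sphere is less than $c$, so for small $\eps$ the cone lies in $\D_j^c$. For (d), take
$C_*$ to be any point of the sphere and use Theorem~\ref{thm:cone}(iii).
\end{proof}

\section{Sharpness: the states are needed}

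\begin{ex}[A regular plant with disconnected $\D_0$]\label{ex:island}
Write \eqref{eq:island} as $\dot x=h(x,y)$, $\dot y=u$. The zero set of $h$ consists of a line and a circle, which are
disjoint, and $dh\neq0$ there. Also $\partial_y^3h=6$. So the plant is regular.

Choose smooth functions $\kappa_\pm(x)$ that vanish for $x\le1$, equal $\pm\frac32$ for $x\ge2$, and satisfy $\kappa_\pm(x)<x$
for $x>0$. For $\kappa=\kappa_\pm$ we have $x\,h(x,\kappa(x))<0$ when $x\neq0$. The backstepping feedback
\[
  k_\pm=\kappa'h-(y-\kappa)-x\,\frac{h(x,y)-h(x,\kappa)}{y-\kappa}
\]
gives $W=\frac12x^2+\frac12(y-\kappa)^2$ the derivative $x\,h(x,\kappa)-(y-\kappa)^2$. Hence $k_\pm\in\D_0$. On the circle,
$h=0$ and $\dot W=(y-\kappa)k_\pm<0$, so $k_+>0>k_-$ there. No path in $\D_0$ joins them. By Theorem~\ref{thm:cone}, a path in
$\D_1$ does, and $\D_j$ is path-connected for all $j\ge3$.
\end{ex}

The next two examples use the single-input plant
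\begin{equation}\label{eq:stall}
  \dot x=-\phi(x,y)\,x,\qquad \dot y=u,\qquad x\in\R^{n-1},\quad y\in\R ,
\end{equation}
where $\phi\ge0$ is smooth and has a compact zero set $\Sigma\subset\{|x|\ge1\}$. Let $\eta$ be a cutoff that equals $1$ near
$\Sigma$ and has compact support in $\{x\ne0\}$. The feedback $u=\eta-(1-\eta)y$ is stabilizing. Indeed, its trajectories are
bounded. If $x\not\to0$, then $\int\phi\,dt<\infty$, so the trajectory approaches $\Sigma$ by Barbalat's lemma. This is
impossible, since $\dot y=1$ near $\Sigma$. Thus $i_0=0$.

\begin{ex}[A suboptimal component]\label{ex:valley}
Take $n=2$, $\phi$ even in $y$, and $\Sigma=[1,2]\times[-1,1]$. Let $\ell=x^2+y^2+u^2$, and let $\rho$ be uniform on
$[1,2]\times[-1,-\frac12]$. The sign of $k$ on $\Sigma$ splits $\D_0$ into two open sets $\D_0^\pm$, and the reflection
$\tilde k(x,y)=-k(x,-y)$ exchanges them.

If $k\in\D_0^+$, the trajectory from $(x,y)\in\supp\rho$ rises vertically through $(x,-y)$. On the way it pays at least
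$\int(1+u^2)\,dt\ge2\int u\,dt\ge2$. Since $V_{\tilde k}(x,y)=V_k(x,-y)$, we get $J(k)\ge J(\tilde k)+2$. Therefore
\[
  \inf\nolimits_{\D_0^+}J\ \ge\ \inf\nolimits_{\D_0}J+2 .
\]
No continuous descent within $\D_0$ that starts in $\D_0^+$ can approach the optimal static cost, whatever parametrization and
metric are used.
\end{ex}

\begin{ex}[Without regularity, about $n+d$ states are needed]\label{ex:sphere}
Let $n\ge2$ and $\max(d,1)\le j\le n+d-1$. In \eqref{eq:stall}, let $\Sigma$ be a round sphere of dimension $j-d$; the function
$\phi$ can then be a polynomial. We show that $\D_j$ is not $d$-connected.

Choose a smooth map $(a,e)\colon\Sigma\times S^d\to S^j\subset\R\times\R^j$ of degree one, where the domain is oriented as the
boundary of $\Sigma\times D^{d+1}$. Extend it smoothly to a map $\R^n\times S^d\to\R^{1+j}$. Let
$\psi(z)=\sum_{l=1}^j3^{-l}\sin z_l$. Then $|\psi|<1$. Also, $\psi$ is not constant on any line, because each coefficient
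exceeds the sum of the later ones. Define
\[
  k_p=\eta\,\bigl(a_p+\psi(z)\bigr)-(1-\eta)y,\qquad v_p=\eta\,e_p-(1-\eta)z .
\]

These controllers are stabilizing. The pair $(x,y)$ stays bounded, and $z$ grows at most linearly. If $x\to0$, then eventually
$\eta=0$, and the whole state tends to $0$. Otherwise $x$ converges and $(x,y)$ approaches $\Sigma$. A line meets $\Sigma$ in at
most two points, so $y$ converges as well, and $(a_p,e_p)$ tends to a unit vector $(\bar a,\bar e)$. By Barbalat's lemma,
$\dot y\to0$. Taking a limit point $\bar z$ of $z(t)$ modulo $2\pi$, we find that $\bar a+\psi(\bar z+t\bar e)=0$ for all $t$.
This forces $\bar e=0$, and then $|\psi(\bar z)|=1$, which is impossible.

Every member of $\D_j$ is nonzero on $\Sigma\times\{0\}$, and there $(k_p,v_p)=(a_p,e_p)$. A contraction of our family would
therefore extend $(a,e)$ to a map $\Sigma\times D^{d+1}\to S^j$. Its degree forbids this.
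\end{ex}

So for arbitrary plants with a static stabilizer, $\D_j$ is $d$-connected for $j\ge n+d+2$, and it need not be for $j=n+d-1$.

\section{What does not follow}

We recover the homotopy type of the sublevel sets in \cite[Corollary 7.4]{Son26}, up to any prescribed degree. We do not obtain
a diffeomorphism onto a paraboloid, a gradient inequality, or a rate. Our paths have long stretches of nearly constant cost, and
the controllers on them can have large derivatives. Connected sublevel sets also do not exclude non-strict local minima.

The choice of topology matters too. Each controller on our paths is globally stabilizing, but the last step of
Proposition~\ref{prop:sheet} sends part of the controller off to $z=\infty$. Some such behavior is unavoidable, at every order.

\begin{prop}
In Example~\ref{ex:island}, fix a point $x_*$ of the circle, an order $j\ge1$ and a radius $R>0$. Every path in $\D_j$ from $k_+$
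to $k_-$ contains a controller with $v(x_*,z)\cdot z\ge0$ for some $|z|=R$.
\end{prop}

\begin{proof}
Suppose not. The functions $k(x_*,\cdot)$ and $v(x_*,\cdot)$ have no common zero. So along the path, $v(x_*,\cdot)$ never
vanishes on the boundary of $\{|z|<R,\ k(x_*,z)>0\}$, and its Brouwer degree on that set is constant. But the degree is $(-1)^j$
at $k_+$ and $0$ at $k_-$.
\end{proof}

\section{What the conclusions say for nonholonomic plants}

\begin{cor}
Let $\dot x=f(x)+\sum_lu_lg_l(x)$ be a plant whose linearization at the origin is stabilizable. Suppose that the Lie algebra
generated by $g_1,\dots,g_m$ spans $\R^n$ at every point. Then $\D_{n+1}\neq\emptyset$, and Theorem~\ref{thm:main} applies.
\end{cor}

\begin{proof}
By \cite{Cor92}, the plant with $f$ removed is globally asymptotically stabilized by a smooth time-periodic feedback that
vanishes at $x=0$. So that plant is continuously steerable, with data $\tau$ and $\omega$. Apply the control
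$\lambda\omega(\xi,\lambda t)$ to the full plant for the time $\tau(\xi)/\lambda$. In rescaled time the drift is $f/\lambda$. For
a sufficiently large continuous function $\lambda=\lambda(\xi)$, the end point is still within $\eps$ of the origin. Now use
Theorem~\ref{thm:exist}.
\end{proof}

Static feedback can fail here altogether. Consider
\[
  \dot x_1=u_1,\qquad \dot x_2=u_2,\qquad \dot x_3=x_1u_2-x_2u_1+h(x),\qquad h(x)=(x_1-1)^2+x_2^2+x_3^2-1 .
\]
This plant is regular, its linearization is controllable, and $[g_1,g_2]=2\partial_3$. A feedback $k\in\D_0$ would restrict to a
map from the sphere $\{h=0\}$ to $\R^2$ with exactly one zero, and that zero would be nondegenerate. This is impossible, since such
a map has degree zero. So $\D_0$ is empty. Nevertheless $\D_4$ is not empty, the infimum of $J$ over $\D_5$ is $J^*$, and for
$j\ge d+8$ all nonempty strict sublevel sets in $\D_j$ are $d$-connected.

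\section{Discussion}

In \cite{Son26}, an inequality for the cost determines the topology of the set of stabilizing gains. For nonlinear plants we have
determined the topology directly. Static feedback carries obstructions that no choice of parametrization can remove. With $j$
controller states there are none, for a regular plant, in degrees up to $j-i_0-4$. This suggests that a theory of gradient dominance
for nonlinear policy optimization should be sought among dynamic controllers, even when the whole state is measured.

Three questions remain.
\begin{enumerate}
\item For a regular plant with a static stabilizer, $\D_3$ is connected and $\D_0$ need not be. What happens at orders one and two?
\item Is there a natural metric on $\D_j$ in which $J$ satisfies one of the inequalities in the hierarchy of \cite{Son26}?
\item Does Theorem~\ref{thm:main}(b) have an analogue for output feedback, or for the average cost under persistent noise? Our
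shifts use the whole plant state, and our mixing uses the randomness of the initial state.
\end{enumerate}

\begin{thebibliography}{99}
\small

\bibitem{BSA} S.~Benachour, H.~Stein Shiromoto and V.~Andrieu. Locally optimal controllers and globally inverse optimal controllers. \emph{Automatica} 50, 2014.

\bibitem{BCR} N.~Boumal, C.~Criscitiello and Q.~Rebjock. Smooth, globally Polyak--\L{}ojasiewicz functions are nonlinear least-squares. arXiv:2604.07972, 2026.

\bibitem{BMM} J.~Bu, A.~Mesbahi and M.~Mesbahi. On topological properties of the set of stabilizing feedback gains. \emph{IEEE Trans. Automat. Control} 66, 2021.

\bibitem{CLS} F.~H. Clarke, Yu.~S. Ledyaev and R.~J. Stern. Asymptotic stability and smooth Lyapunov functions. \emph{J. Differential Equations} 149, 1998.

\bibitem{Cor92} J.-M. Coron. Global asymptotic stabilization for controllable systems without drift. \emph{Math. Control Signals Systems} 5, 1992.

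\bibitem{Cor94} J.-M. Coron. Linearized control systems and applications to smooth stabilization. \emph{SIAM J. Control Optim.} 32, 1994.

\bibitem{Cor95} J.-M. Coron. On the stabilization in finite time of locally controllable systems by means of continuous time-varying feedback law. \emph{SIAM J. Control Optim.} 33, 1995.

\bibitem{CP} J.-M. Coron and L.~Praly. Adding an integrator for the stabilization problem. \emph{Systems Control Lett.} 17, 1991.

\bibitem{DWW} A.~Dvoretzky, A.~Wald and J.~Wolfowitz. Elimination of randomization in certain statistical decision procedures and zero-sum two-person games. \emph{Ann. Math. Statist.} 22, 1951.

\bibitem{EM} Y.~Eliashberg and N.~Mishachev. \emph{Introduction to the $h$-Principle}. AMS, 2002.

\bibitem{Gro} M.~Gromov. \emph{Partial Differential Relations}. Springer, 1986.

\bibitem{Hir} M.~W. Hirsch. \emph{Differential Topology}. Springer, 1976.

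\bibitem{KV} K.~Kunisch and D.~V\'asquez-Varas. Consistent smooth approximation of feedback laws for infinite horizon control problems with non-smooth value functions. \emph{J. Differential Equations}, 2024.

\bibitem{Kva} M.~D. Kvalheim. Differential topology of the spaces of asymptotically stable vector fields and Lyapunov functions. arXiv:2503.10828, 2025.

\bibitem{Son92} E.~D. Sontag. Universal nonsingular controls. \emph{Systems Control Lett.} 19, 1992.

\bibitem{Son26} E.~D. Sontag. Smooth globally P\L{} functions are nonlinear least-squares, and so are their gradient-dominated cousins. arXiv:2608.08849, 2026.

\bibitem{SS} E.~D. Sontag and H.~J. Sussmann. Remarks on continuous feedback. In \emph{Proc. 19th IEEE Conference on Decision and Control}, 1980.

\bibitem{TZL} Y.~Tang, Y.~Zheng and N.~Li. Analysis of the optimization landscape of linear quadratic Gaussian (LQG) control. \emph{Math. Program.} 202, 2023.

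\bibitem{TP} A.~R. Teel and L.~Praly. A smooth Lyapunov function from a class-$\mathcal{KL}$ estimate involving two positive semidefinite functions. \emph{ESAIM Control Optim. Calc. Var.} 5, 2000.

\bibitem{VBB} L.~Venturi, A.~S. Bandeira and J.~Bruna. Spurious valleys in one-hidden-layer neural network optimization landscapes. \emph{J. Mach. Learn. Res.} 20, 2019.

\bibitem{LMI} \emph{When can a control problem be turned into an LMI? Algebraic and topological obstructions to convexification.} Preprint, arXiv:2612.42821.

\bibitem{ZDR} S.~Zeng, T.~T. Doan and J.~Romberg. Connected superlevel set in (deep) reinforcement learning and its application to minimax theorems. In \emph{Advances in Neural Information Processing Systems} 36, 2023.

\end{thebibliography}

\end{document}
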